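# The Price of Hard Assignments in Rate Distortion with Bregman Divergences

Claude

*Autonomous unpublished manuscript*

## Abstract

The rate distortion problem for a Bregman divergence, like the equivalent problem of fitting an exponential family mixture, is solved by soft assignments. A quantizer or a clustering has to make hard ones. We determine the worst-case price of this restriction up to an absolute additive constant, for sources with finite mean and finite Bregman information. If a source in $\mathbb R^m$ is within relative entropy $\Delta$ of a log-concave density, the price is at most $\frac12\log((1+\Delta)(m+\Delta))+4$ nats, for every Bregman divergence and every slope of the rate distortion curve. This is sharp for all $m\ge2$ and $\Delta\ge0$. For separable divergences, no condition on $\Delta$ is needed and the price is at most $\log m+4$, which is sharp already for squared error. We also give a closed form, accurate to a constant per dimension, for the rate distortion function of any log-concave exponential family source under its own divergence.

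## 1. Introduction

Banerjee, Dhillon, Ghosh and Merugu (2004) identified maximum likelihood mixture estimation for exponential families with the rate distortion problem for Bregman divergences. Both problems optimize over soft assignments. These describe the compression of long blocks of independent data points, whereas clustering or quantizing one point means placing it in one cell. How well does the mixture problem describe what such a partition can achieve?

Two general answers are known. For squared error in $\mathbb R^m$, hard assignments cost at most $0.754\,m$ extra bits (Ziv, 1985). For any distortion measure they cost at most $\log(R+1)+O(1)$, where $R$ is the rate (Li & El Gamal, 2018). The first bound is linear in the dimension and concerns one divergence. The second diverges with the rate.

In this paper we prove bounds that are logarithmic in the dimension and independent of both the rate and the divergence. The first holds for all Bregman divergences and depends on the source only through its distance from log-concavity. The second holds for all sources when the divergence is separable, as are squared Euclidean distance, KL-divergence, generalized I-divergence and Itakura-Saito distance. Both are sharp up to an additive constant. With no restriction on either source or divergence, the price is bounded on the line and unbounded in the plane.

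Banerjee et al. also asked for closed forms when the source belongs to the exponential family of the divergence. For log-concave families, we give one formula that is exact for Gaussians and always correct to within $O(m)$.

We first fix notation. Logarithms are natural, $H$ is entropy and $h$ is differential entropy. Let $\phi:\mathbb R^m\to(-\infty,\infty]$ be closed, proper and convex, with Legendre conjugate $\psi$. For a *letter* $\theta\in\operatorname{dom}\psi$, put
$$d(z,\theta)=\phi(z)+\psi(\theta)-\langle\theta,z\rangle\ge0 .$$
If $\theta=\nabla\phi(y)$, this is the Bregman divergence $d_\phi(z,y)$. We call $\phi$ *separable* if $\phi(z)=\sum_{s=1}^m\phi_s(z_s)$ in some linear coordinates, which includes Mahalanobis distances. Throughout, the source $Z\sim P$ is such that $Z$ and $\phi(Z)$ are integrable.

## 2. Hard and Soft Quantization with Bregman Divergences

The best reproduction of $Z$ from a representation $U$ is $E[Z|U]$. The resulting distortion is the loss in Bregman information (Banerjee et al., 2004, Theorem 6), which we take as the definition:
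$$D_\phi(U)=E\phi(Z)-E\phi(E[Z|U]).$$
For constant $U$ it equals the Bregman information $I_\phi(Z)$. A *quantizer* $q$ is a measurable function on $\mathbb R^m$ with finitely many values. At slope $\beta>0$, the soft and hard problems have values
$$L(\beta)=\inf_U\{I(Z;U)+\beta D_\phi(U)\},\qquad L^h(\beta)=\inf_q\{H(q(Z))+\beta D_\phi(q(Z))\}.$$
The *price of hard assignments* is
$$G(P,\phi)=\sup_{\beta>0}\,\{L^h(\beta)-L(\beta)\}\ge0 .$$

Let $\Delta(P)=\inf_g KL(P\|g)$, where $g$ ranges over log-concave probability densities on $\mathbb R^m$. It vanishes for log-concave sources. Comparison with a Laplace density shows that it is finite whenever $Z$ has finite differential entropy.

**Theorem 1** *Let $0\le\Delta<\infty$.*

*(a) If $\Delta(P)\le\Delta$, then for every $\phi$,*
$$G(P,\phi)\le\tfrac12\log\big((1+\Delta)(m+\Delta)\big)+4 .$$

*(b) For every $m\ge2$ there are a source with $\Delta(P)\le\Delta$ and a strictly convex $\phi$, smooth on the interior of its domain, such that*
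$$G(P,\phi)\ge\tfrac12\log\big((1+\Delta)(m+\Delta)\big)-3 .$$

**Theorem 2** *(a) If $\phi$ is separable, then $G(P,\phi)\le\log m+4$ for every source.*

*(b) There is an absolute constant $C$ with the following property. If $\phi$ is $C^2$ with positive definite Hessian near some point, then some finitely supported source has $G(P,\phi)\ge\log m-C$.*

Every $\phi$ on the line is separable, so $G\le4$ when $m=1$. Section 2.5 restates these results at a fixed distortion level. Since $\beta\phi$ satisfies the same hypotheses as $\phi$, it suffices to prove the upper bounds at $\beta=1$.

### 2.1. Rounding a Mixture

A *mixture* consists of letters $\theta_1,\dots,\theta_k$ and positive weights $w_j$ summing to one. Define
$$f(z)=\sum_jw_je^{-d(z,\theta_j)},\qquad F(w)=-E\log f(Z),\qquad F^h(w)=E\min_j\{d(Z,\theta_j)-\log w_j\}.$$
Its soft assignments and their log-likelihood ratios are
$$r_j(z)=\frac{w_je^{\langle\theta_j,z\rangle-\psi(\theta_j)}}{\sum_lw_le^{\langle\theta_l,z\rangle-\psi(\theta_l)}},\qquad \iota(z,j)=\log\frac{r_j(z)}{w_j}. \tag{2.1}$$
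Let $J$ have conditional law $r_j(Z)$ given $Z$. Then
$$F(w)=E\,\iota(Z,J)+E\,d(Z,\theta_J). \tag{2.2}$$

The next lemma is the known equivalence with mixture estimation, in the generality that we need.

**Lemma 1** *Taking infima over all mixtures, $L(1)=\inf F$ and $L^h(1)=\inf F^h$. The inequality $L(1)\le-E\log f(Z)$ also holds when $f$ is formed from an arbitrary probability distribution on letters.*

*Proof:* Since $\phi=\psi^*$, every $U$ with values in $\{1,\dots,k\}$ satisfies
$$D_\phi(U)=\inf_{\theta_1,\dots,\theta_k}E\,d(Z,\theta_U). \tag{2.3}$$
Together with $H(q(Z))=\inf_wE[-\log w_{q(Z)}]$, this proves the claim about $L^h$.

We have $I(Z;J)\le E\,\iota(Z,J)$ and $D_\phi(J)\le E\,d(Z,\theta_J)$, so (2.2) gives $L(1)\le F(w)$. This step does not use finiteness of the mixture.

Conversely, fix $U$. Let $U_n$ be increasingly fine finite quantizations of $E[Z|U]$ that generate its $\sigma$-field. Then $I(Z;U_n)\le I(Z;U)$ and $E[Z|U_n]\to E[Z|U]$ almost surely. Fatou's lemma, applied to $\phi$ minus an affine minorant, gives $\limsup D_\phi(U_n)\le D_\phi(U)$. We may therefore assume that $U$ is finite, with law $w$. Gibbs' inequality then gives $F(w)\le I(Z;U)+E\,d(Z,\theta_U)$, and (2.3) finishes the proof. ∎

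The next step uses the exponential race behind the functional representation of Li and El Gamal (2018). Each letter codes its arrival time relative to its own center $a_j$, so we pay only for the fluctuation of $\iota$ given $J$.

> **Algorithm 1** Rounding a Mixture to a Quantizer
>
> **Input:** a mixture $(w_j,\theta_j)$, centers $a_j\in\mathbb R$, a scale $s>0$.
>
> **Output:** weights $v$ and a quantizer $q$ on the same letters.
>
> **Method:**
> 1. Draw independent exponential variables $T_j$ with rates $w_j$.
> 2. Set $u_j=(2sT_j)^{-1}\exp(-|\log T_j-a_j|/s)$ and $v_j=u_j/\sum_lu_l$.
> 3. Set $q(z)=\arg\min_j\{d(z,\theta_j)-\log v_j\}$.

**Lemma 2** *If $E|\iota(Z,J)-a_J|\le\sigma$, then Algorithm 1 with $s=\sigma+2$ satisfies*
$$F^h(v)\le F(w)+\log\big(2e(\sigma+2)\big)$$
*in expectation, and hence for some outcome.*

*Proof:* Take the $T_j$ independent of $Z$. Given $Z=z$, the variables $T_je^{-\iota(z,j)}$ are independent exponentials with rates $r_j(z)$, which sum to one. We may thus realize $J$ as the index of their minimum $\xi$. The variable $\xi$ is standard exponential, and
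$$\log T_J=\iota(Z,J)+\log\xi,\qquad E\log\xi\le0,\qquad E|\log\xi|\le2 .$$
It follows that
$$E[-\log u_J]\le E\,\iota(Z,J)+\log(2s)+\frac{\sigma+2}{s}.$$

The density of $T_j$ is at most $w_j$, so $Eu_j\le w_j$. Jensen's inequality gives $E\log\sum_lu_l\le0$. Now bound the minimum in $F^h(v)$ by its value at $J$ and use (2.2). ∎

### 2.2. Arbitrary Divergences

Formula (2.1) shows that $\log r_j$ is an affine function minus a log-sum-exp of affine functions. It is therefore concave on $\mathbb R^m$, whatever the divergence. We combine this with the concentration of information for log-concave densities. The moment bound in the next proof, and its derivation, are due to Fradelizi, Madiman and Wang (2016).

**Lemma 3** *Let $g$ be a log-concave density on $\mathbb R^m$, let $Y\sim Q$, and put $t=KL(Q\|g)+\log2$. Then*
$$E\,|\log g(Y)+h(g)|\le t+\sqrt{2mt}.$$

*Proof:* Write $g=e^{-V}$. The function $(x,\alpha)\mapsto\alpha V(x/\alpha)$ is convex for $\alpha>0$. By Prékopa's theorem, $\alpha\mapsto\log(\alpha^m\int g^\alpha)$ is concave. At $\alpha=1$ it has value $0$ and derivative $m-h(g)$. With $S=V-h(g)$, comparison with the tangent line gives
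$$\log\int e^{\lambda S}g\le m\big(-\lambda-\log(1-\lambda)\big)\qquad(\lambda<1).$$
Using both signs of $\lambda$, we obtain
$$\log\int e^{\lambda|S|}g\le\log2+\frac{m\lambda^2}{2(1-\lambda)}\qquad(0<\lambda<1).$$
The Donsker-Varadhan inequality now yields
$$E|S(Y)|\le\frac t\lambda+\frac{m\lambda}{2(1-\lambda)}=t+\frac tu+\frac{mu}2,\qquad u=\frac\lambda{1-\lambda}.$$
Choose $u=\sqrt{2t/m}$. ∎

*Proof of Theorem 1(a):* Put $M=\sqrt{(1+\Delta)(m+\Delta)}$, and choose a log-concave $g$ with $KL(P\|g)+\log2\le1+\Delta$. Fix any mixture, and define
$$c_j=\int g\,r_j,\qquad g_j=g\,r_j/c_j .$$
Each $g_j$ is a log-concave density.

Let $\pi$ be the law of $J$, and let $P_j$ be the law of $Z$ given $J=j$. The joint laws $P(dz)r_j(z)$ and $g(z)r_j(z)\,dz$ have relative entropy $KL(P\|g)$. By the chain rule,
$$\sum_j\pi_jKL(P_j\|g_j)\le KL(P\|g). \tag{2.4}$$

With $a_j=\log(c_j/w_j)+h(g)-h(g_j)$, we have almost surely
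$$\iota(Z,J)-a_J=[\log g_J(Z)+h(g_J)]-[\log g(Z)+h(g)].$$
Apply Lemma 3 to the second bracket, and conditionally on $J$ to the first. The bound of that lemma is increasing and concave in $t$, so (2.4) gives
$$E|\iota(Z,J)-a_J|\le2(1+\Delta)+2\sqrt{2m(1+\Delta)}\le5M .$$
Lemma 2 provides weights $v$ on the same letters with
$$F^h(v)\le F(w)+\log(14eM)\le F(w)+\log M+4 . \tag{2.5}$$
The theorem follows from Lemma 1. ∎

### 2.3. Separable Divergences

For general sources, we control $\iota$ by comparing a nearly optimal mixture with a fixed grid.

**Lemma 4** *Let $m=1$. There are maps $n:\operatorname{dom}\phi\to\mathbb Z$, nondecreasing, and $n':\operatorname{dom}\psi\to\mathbb Z$ such that:*

*(i) $E\phi(Y)-\phi(EY)\le1$ whenever $Y$ and $\phi(Y)$ are integrable and $n(Y)$ is constant;*

*(ii) $|n(z)-n'(\theta)|\le d(z,\theta)+1$ for all $z$ and $\theta$.*

*Proof:* A closed convex function on the line is continuous on its domain. Let $\gamma(s,t)$ be the largest vertical distance between $\phi$ and its chord over $[s,t]$. This is continuous in $(s,t)$.

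Starting from any $t_0\in\operatorname{dom}\phi$, choose $t_{i+1}>t_i$ in the domain with $\gamma(t_i,t_{i+1})=1$ for as long as possible. Do the same to the left. By continuity, these points do not accumulate in the domain. They cut it into *full* cells $[t_i,t_{i+1})$ and at most two end cells. Let $n$ number the cells consecutively.

On a full cell, (i) follows by bounding $\phi$ by its chord. On a right end cell starting at $t_i$, we have $\gamma(t_i,t)<1$ for every $t$ in the cell. Apply the chord bound to $\min(Y,t)$ and pass to the limit by dominated convergence. The left end is symmetric.

For (ii), the function $d(\cdot,\theta)$ is nonnegative and convex, and has the same chord distances as $\phi$. It therefore varies by at least $1$ across any full cell on which it is monotone. If it has a minimizer, let $n'(\theta)$ be the cell of that point. Otherwise it is monotone, and only finitely many cells lie in its direction of decrease; let $n'(\theta)$ be the last of them. In both cases, each cell strictly between $n'(\theta)$ and $n(z)$ contributes at least $1$ to $d(z,\theta)$. ∎

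*Proof of Theorem 2(a):* Choose a mixture with $F(w)\le L(1)+\varepsilon$, where $0<\varepsilon\le1/4$. Put $\delta=E\,d(Z,\theta_J)$. Since $\psi$ is also separable, $d$ is a sum over coordinates. Applying Lemma 4 in each coordinate gives integer vectors $W=n(Z)$ and $N=n'(\theta_J)$ with
$$D_\phi(W)\le m,\qquad E\|W-N\|_1\le\delta+m .$$
Compare the law of $W-N$ with the law on $\mathbb Z^m$ proportional to $e^{-\|x\|_1/2}$. As $\log\sum_{i\in\mathbb Z}e^{-|i|/2}<3/2$, this gives
$$K:=H(W-N)\le\delta/2+2m . \tag{2.6}$$
Also $H(N|Z)\le K$, and $H(W)=I(W;N)+H(W|N)\le I(Z;N)+K$.

Put $B=E\,\iota(Z,J)-I(Z;N)$. Since $L(1)\le H(W)+m$, equation (2.2) gives $B+\delta\le K+m+\varepsilon$. Using (2.6) twice,
$$B+\delta/2\le3m+\varepsilon,\qquad B+K\le5m+\varepsilon . \tag{2.7}$$

For $x\in\mathbb Z^m$, let $\bar w(x)$ and $\bar r(x|z)$ be the sums of $w_j$ and of $r_j(z)$ over those $j$ with $n'(\theta_j)=x$. Take $a_j=-\log\bar w(n'(\theta_j))$. Then
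$$\iota(Z,J)-a_J=A+\log\bar r(N|Z),\qquad A=\log\frac{r_J(Z)/\bar r(N|Z)}{w_J/\bar w(N)} .$$
Since $E\log[\bar r(N|Z)/\bar w(N)]\ge I(Z;N)$, we have $EA\le B$. Direct summation gives $Ee^{-A}=1$, so the negative part of $A$ has mean at most $1/e$. By (2.7),
$$E|\iota(Z,J)-a_J|\le B+2/e+H(N|Z)\le6m .$$
Lemmas 1 and 2 give $L^h(1)\le L(1)+\varepsilon+\log(16em)$. Let $\varepsilon\to0$ and note that $\log(16e)<4$. ∎

### 2.4. Matching Lower Bounds

Both constructions use the following version of the sphere-covering argument.

**Lemma 5** *Let $f>0$ be any function with $\log f(Z)$ integrable, and put $\iota_\theta=-d(Z,\theta)-\log f(Z)$. Let $\Theta$ be a set of letters to which the infimum in (2.3) can be restricted for every quantizer. If $P\{\iota_\theta\ge s\}\le\kappa e^{-s}$ for all $\theta\in\Theta$ and $s\in\mathbb R$, then*
$$L^h(1)\ge-E\log f(Z)-\log\kappa-1 .$$

*Proof:* For a cell $A$ of probability $\pi>0$, take $s=\log(\kappa/\pi)$. Then
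$$E[\iota_\theta;\,Z\in A]\le s\pi+E(\iota_\theta-s)_+\le\pi\big(\log(\kappa/\pi)+1\big).$$
Sum over the cells of a quantizer, each with its own letter, and use (2.3). ∎

*Proof of Theorem 1(b):* Let $n=m-1$ and $\alpha=m/(1+\Delta)$, and let $M$ be as in Section 2.2. Take $X$ uniform on $[0,1]^n$, and an independent gamma variable $\tau$ with shape $\alpha$ and mean one. The source is $Z=(\tau,\tau X)$.

*Distance from log-concavity.* The density of $\log\tau$ at $t$ is $c_\alpha\exp(-\alpha(e^t-1-t))$, where $c_\alpha=\alpha^\alpha e^{-\alpha}/\Gamma(\alpha)$. Since $e^t-1-t\ge0$, this density is bounded by $c_\alpha$, and $c_\alpha$ increases with $\alpha$.

With shape $m$ in place of $\alpha$, the vector $Z$ has a density $g$ proportional to $e^{-m\tau}$ on a convex cone, so $g$ is log-concave. The standard digamma bound $\log\alpha-\Gamma'(\alpha)/\Gamma(\alpha)\le1/\alpha$ gives
$$KL(P\|g)=\log\frac{c_\alpha}{c_m}+(m-\alpha)E[\tau-1-\log\tau]\le\frac{m-\alpha}\alpha=\Delta .$$
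Moreover $\Gamma(\alpha+1)\ge\alpha^\alpha e^{-\alpha}\max(1,\sqrt{2\pi\alpha})$, so $c_\alpha\le\min(\alpha,\sqrt\alpha)$. Hence the density of $\frac n2\log\tau$ is at most
$$\kappa:=2c_\alpha/n\le4\sqrt2/M .$$

*The hard problem.* Let $\phi$ be the closure of $(\tau,u)\mapsto\lambda|u|^2/\tau$ on $\{\tau>0\}$, with $\lambda$ large. Its letters are $\theta=(-\lambda|y|^2-c,\,2\lambda y)$ with $y\in\mathbb R^n$ and $c\ge0$, and
$$d(Z,\theta)=\lambda\tau|X-y|^2+c\tau .$$
We may restrict to $c=0$. Take $f(Z)=(\pi/(\lambda\tau))^{n/2}$. For fixed $\tau$, the quantity $e^{\iota_\theta}$ is a Gaussian density in $X$. Enlarging the cube to $\mathbb R^n$ and changing measure to this Gaussian gives
$$P\{\iota_\theta\ge s\}\le E[e^{-Y};\,Y\ge s],\qquad Y=\tfrac n2\log(\lambda\tau/\pi)-\tfrac12|\zeta|^2,$$
where $\zeta$ is an independent standard normal vector. The density of $Y$ is at most $\kappa$, so the right side is at most $\kappa e^{-s}$. Lemma 5 yields
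$$L^h(1)\ge-E\log f(Z)+\log M-2.74 .$$

*The soft problem.* Mix the letters with $c=0$ and $y$ uniform on $[0,1]^n$. The mixture function is $f\,p_\lambda$, where
$$p_\lambda=\Pr\{X+\zeta/\sqrt{2\lambda\tau}\in[0,1]^n\mid Z\}.$$
As $\lambda\to\infty$, $p_\lambda$ increases to $1$ almost surely. Also $-\log p_1\le n\tau+\frac n2\log(\pi/\tau)$ is integrable. By Lemma 1 and dominated convergence, $L(1)\le-E\log f(Z)+0.1$ for large $\lambda$.

Finally, add $\varepsilon|z|^2$ to $\phi$ to make it strictly convex. This does not decrease $L^h(1)$, and it increases $L(1)$ by at most $\varepsilon E|Z|^2$. A small $\varepsilon$ completes the proof. ∎

For squared error, we mix product sources that share an optimal reproduction distribution but have different rates.

*Proof of Theorem 2(b):* First let $\phi(z)=|z|^2/2$, so that $d(z,y)=|z-y|^2/2$. All constants below are absolute.

*One coordinate.* Let $b\in(1.99,2)$ be the positive root of $b=2\tanh2b$. Let $P_0$ be uniform on $\{\pm2\}$. Let $P_1$ be symmetric on $\{0,\pm3\}$, with total mass $p=b/(3\tanh3b)$ on $\pm3$. Every $P_\varepsilon=(1-\varepsilon)P_0+\varepsilon P_1$ then satisfies $E_\varepsilon[Z\tanh bZ]=b$.

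Let $f_1$ be the mixture function for equal weights on $\pm b$, and put
$$x(z,y)=-\tfrac12(z-y)^2-\log f_1(z)=yz-\log\cosh bz+\tfrac12(b^2-y^2),\qquad c_\varepsilon(y)=E_\varepsilon e^{x(Z,y)} .$$
By symmetry and the preceding identity, $c_\varepsilon(\pm b)=1$ and $c_\varepsilon'(\pm b)=0$.

Let $\rho(y)$ be the distance from $y$ to $\{\pm b\}$. Since $(\log c_0)'=2\tanh2y-y$, the only maxima of $c_0$ are at $\pm b$, and they are nondegenerate. On $[-3,3]$, therefore, $1-c_0$ is at least a positive multiple of $\rho^2$, while $|c_1-1|$ is at most a multiple of $\rho^2$. So there are $\varepsilon_0\in(0,1)$ and $\eta>0$ with
$$c_\varepsilon(y)\le e^{-\eta\rho(y)^2}\qquad(0\le\varepsilon\le\varepsilon_0,\ |y|\le3). \tag{2.8}$$

Let $\mu_\varepsilon(y)$ be the mean of $x(Z,y)$ under the tilted law $e^{x(z,y)}P_\varepsilon(dz)/c_\varepsilon(y)$. Then $\mu_\varepsilon(\pm b)=b^2-E_\varepsilon\log\cosh bZ$. This is affine in $\varepsilon$, with slope $-\omega$, where
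$$\omega=p\log\cosh3b-\log\cosh2b>3.49-3.31>0 .$$
By smoothness, $|\partial_\varepsilon\mu_\varepsilon(y)+\omega|\le C_1\rho(y)$ on the range in (2.8).

The function $x(\cdot,y)$ is strictly concave, so it is not constant on $\{0,\pm2,\pm3\}$. By compactness, its tilted variance is bounded away from zero for $\varepsilon\in[\varepsilon_0/2,\varepsilon_0]$ and $|y|\le3$.

*The source.* Let $P$ be the average of $P_\varepsilon^{\otimes m}$ over $\varepsilon$ uniform on $[\varepsilon_0/2,\varepsilon_0]$, and let $f(z)=\prod_if_1(z_i)$. This is a mixture function, so $L(1)\le-E\log f(Z)$. All centroids lie in $\Theta=[-3,3]^m$. By Lemma 5, it suffices to prove
$$P\{\iota_y\ge s\}\le(C_2/m)\,e^{-s}\qquad\text{for }y\in\Theta,\quad \iota_y=\sum_ix(Z_i,y_i).$$

Put $\rho_0=\omega/(2C_1)$. If $\sum_i\rho(y_i)^2\ge\rho_0^2m$, then (2.8) gives $Ee^{\iota_y}\le e^{-\eta\rho_0^2m}$, and Markov's inequality suffices.

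Otherwise $\sum_i\rho(y_i)\le\rho_0m$, so $\mu(\varepsilon)=\sum_i\mu_\varepsilon(y_i)$ has derivative at most $-\omega m/2$. Under the product $\tilde P_\varepsilon$ of the tilted laws, $\iota_y$ is a sum of independent bounded variables, with mean $\mu(\varepsilon)$ and variance of order $m$.

We use the nonuniform Berry-Esseen theorem (Bikelis, 1966). For independent centered $Y_i$ with total variance $v^2$, it states that the distribution function of $\sum_iY_i/v$ differs at $t$ from the standard normal one by at most an absolute constant times $v^{-3}(1+|t|)^{-3}\sum_iE|Y_i|^3$. Hence, for all real $t$,
$$\tilde P_\varepsilon\{t\le\iota_y<t+1\}\le\frac{C_3}{\sqrt m}\Big(1+\frac{|t-\mu(\varepsilon)|}{\sqrt m}\Big)^{-3}.$$
Changing variables from $\varepsilon$ to $\mu(\varepsilon)$ shows that the average of this bound over $\varepsilon$ is at most $C_4/m$. By (2.8), $dP_\varepsilon^{\otimes m}/d\tilde P_\varepsilon\le e^{-\iota_y}$. Summing over $t=s,s+1,\dots$ proves the required tail bound.

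*Other divergences.* Let $\phi$ have positive definite Hessian at $z_0$, and put $A=\nabla^2\phi(z_0)^{-1/2}$. Use the source $z_0+tAZ$ and the slope $\beta=t^{-2}$. After subtracting an affine function, $\beta\phi(z_0+tAz)$ converges to $|z|^2/2$ uniformly on $[-3,3]^m$ as $t\to0$. The distortion terms thus converge uniformly over all representations, and both optimal values converge to those just studied. ∎

### 2.5. Quantization at a Fixed Distortion Level

Let $R(D)=\inf\{I(Z;U):D_\phi(U)\le D\}$ be the rate distortion function. Let $R^h(D)$ be the infimum of $H(q(Z))$ over quantizers with distortion at most $D$.

**Lemma 6** *We always have $\sup_{D>0}\{R^h(D)-R(D)\}\ge G(P,\phi)$. If $P$ has no atoms, then for every $D>0$,*
$$R(D)\le R^h(D)\le R(D)+G(P,\phi)+\log2 .$$

*Proof:* Both functions are finite for $D>0$, by the approximation in Lemma 1 with $U=Z$. The first claim follows by adding $\beta D$ and taking infima over $D$. The inequality $R\le R^h$ is immediate.

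Let $\bar R(D)$ be the infimum of the average entropy over convex combinations of quantizers with average distortion at most $D$. It is convex and nonincreasing. If $-\beta$ is a subgradient at $D$, then
$$\bar R(D)+\beta D\le L^h(\beta)\le L(\beta)+G\le R(D)+\beta D+G,$$
where $L^h(0)=L(0)=0$.

Combinations of two quantizers suffice, because any point of a convex polygon lies on or above an edge. Let $q_1,q_2$ have proportions $\lambda,1-\lambda$. By Lyapunov's convexity theorem, some set $A$ contains exactly the fraction $\lambda$ of the probability and of the first moment of every cell of both quantizers. Use $q_1$ on $A$ and $q_2$ off $A$, with distinct labels. The centroids are unchanged, so the distortion equals the average distortion. The entropy exceeds the average entropy by at most $\log2$. ∎

In particular, every log-concave source satisfies $R^h(D)\le R(D)+\frac12\log m+5$ for all Bregman divergences and all $D>0$.

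## 3. Mixture Estimation for Exponential Families

Let $\psi$ be the log-partition function of an exponential family. Relative to the base measure, its densities are $p_\theta(z)=e^{\langle\theta,z\rangle-\psi(\theta)}=e^{\phi(z)-d(z,\theta)}$. Ordinary EM and classification EM (Celeux & Govaert, 1992) seek to maximize, respectively,
$$\ell=E\log\sum_jw_jp_{\theta_j}(Z)=E\phi(Z)-F(w),\qquad \ell^h=E\log\max_jw_jp_{\theta_j}(Z)=E\phi(Z)-F^h(w).$$
The elementary comparison is $\ell-\log k\le\ell^h\le\ell$. Inequality (2.5) and Theorem 2(a) remove the dependence on $k$.

**Corollary 1** *(a) If $\Delta(P)\le\Delta$, every finite mixture can be reweighted, keeping its components, so that its new $\ell^h$ is at least its old $\ell$ minus $\frac12\log((1+\Delta)(m+\Delta))+4$.*

*(b) For a product of $m$ one-parameter families and any source, including an empirical distribution on $\operatorname{dom}\phi$, we have $\sup\ell^h\ge\sup\ell-\log m-4$. The suprema are over mixtures with any number of components.*

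### 3.1. Sources in the Exponential Family

We now let the source itself belong to the family that defines the divergence. Define
$$R_0(D)=I_\phi(Z)+\max_{\beta\ge1}\Big\{\frac m2\log\beta-\beta D\Big\}=\begin{cases}I_\phi(Z)-\frac m2+\frac m2\log\frac m{2D},&D\le m/2,\\[2pt] I_\phi(Z)-D,&D\ge m/2.\end{cases}$$
For a Gaussian source, $I_\phi(Z)=m/2$ and $R_0$ is Shannon's formula.

**Theorem 3** *Let $Z$ have a log-concave density $p$ on $\mathbb R^m$, let $\psi(\theta)=\log Ee^{\langle\theta,Z\rangle}$, and let $\phi=\psi^*$. With an absolute constant $C$,*
$$R_0(D)-Cm\le R(D)\le R_0(D)+3m\qquad\text{for }0<D\le I_\phi(Z).$$

We use two published results. First, $I_\phi(Z)=E\phi(Z)$ is finite for every log-concave density (Giannopoulos & Tziotziou, 2025). Second, the slicing theorem (Klartag & Lehec, 2025) provides an absolute constant $C_0$ such that every log-concave density on $\mathbb R^m$ with covariance $\Sigma$ is bounded by $C_0^m(\det\Sigma)^{-1/2}$.

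*Proof:* Each member of the family is log-concave and so has exponential moments. Thus $\operatorname{dom}\psi$ is open and the family is regular. Every $z$ in the interior of the support is then the mean of a unique member $P_z$, and $KL(P_z\|P)=\phi(z)$. Write $\Sigma_z$ for its covariance.

Let $P_z^{(n)}$ be the law of the average of $n$ independent draws from $P_z$. It is log-concave, with density $e^{-nd_\phi(x,z)}b_n(x)$ for a function $b_n$ that does not depend on $z$. In particular, $b_1=pe^\phi$.

*Lower bound.* For any mixture function $f$ of the divergence $nd_\phi$, the product $fb_n$ is a probability density. Hence $E\log(fb_n/p)(Z)\le0$, and Lemma 1 gives
$$L(n)\ge I_\phi(Z)+E\log\frac{b_n(Z)}{b_1(Z)}. \tag{3.9}$$
This is the Shannon-Bregman lower bound of Banerjee et al. (2004) at an integer slope.

Now $b_n(z)$ is the density of $P_z^{(n)}$ at its own mean. Jensen's inequality and the maximum entropy property of the Gaussian give
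$$b_n(z)\ge e^{-h(P_z^{(n)})}\ge\det(2\pi e\,\Sigma_z/n)^{-1/2}.$$
The slicing theorem gives $b_1(z)\le C_0^m(\det\Sigma_z)^{-1/2}$. Therefore
$$R(D)\ge L(n)-nD\ge I_\phi(Z)+\frac m2\log n-nD-m\log(C_0\sqrt{2\pi e}).$$
Taking $n$ to be the integer part of the maximizing $\beta$ in $R_0$ loses at most $\frac m2\log2$.

*Upper bound.* Given $Z=z$, draw $X\sim P_z^{(n)}$. Put $Y=(z+X)/2$ and $U=(z+Y)/2$. Since $U$ is a midpoint,
$$d_\phi(z,U)\le d_\phi(z,U)+d_\phi(Y,U)=d_\phi(Y,z)-2d_\phi(U,z)\le d_\phi(Y,z).$$

The function $nd_\phi(\cdot,z)$ is the conjugate of the cumulant function of $P_z^{(n)}$. By the Donsker-Varadhan inequality, $nd_\phi(y,z)\le KL(Q\|P_z^{(n)})$ for every law $Q$ with mean $y$. Take $Q$ to be the law of $(x+X')/2$, with $X'\sim P_z^{(n)}$. If $e^{-W}$ is the density of $X'$, convexity of $W$ gives
$$nd_\phi\Big(\frac{x+z}2,z\Big)\le\frac{W(x)-h(P_z^{(n)})}2+m\log2 .$$
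Averaging over $x\sim P_z^{(n)}$ and then over $z$ shows that $D_\phi(U)\le E\,d_\phi(Z,U)\le m/n$.

Next let $V=-\log p$. The variable $U$ is a convex combination of draws from $P_z$ and their mean $z$, so $E[V(U)|Z=z]\le\int V\,dP_z$. The entropy power inequality gives
$$h(U|Z=z)\ge h(P_z)-\frac m2\log n-m\log4 .$$
The conditional law of $U$ thus has relative entropy at most $\phi(z)+\frac m2\log n+m\log4$ with respect to $P$. Consequently,
$$R(m/n)\le I_\phi(Z)+\frac m2\log n+m\log4 .$$

For $D\le m$, take $n=\lceil m/D\rceil\le2m/D$ and compare with $\beta=m/D$ in $R_0$. The excess is at most $(1+\frac52\log2)m<3m$. For $m<D\le I_\phi(Z)$, use convexity of $R$ between $m$ and $I_\phi(Z)$, where $R$ vanishes. This gives $R(D)\le I_\phi(Z)-D+(1+\log4)m$. ∎

The error of $R_0$ can be of order $m$. For independent exponential coordinates, $b_2/b_1=(4/e)^m$, so (3.9) gives $R(m/4)-R_0(m/4)\ge m\log(2\sqrt2/e)>0$.

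## 4. Preserving Bregman Information with Hard Clusters

Since $D_\phi(U)$ is the loss in Bregman information, Theorems 1 and 2 bound the extra rate that a partition needs in order to preserve as much of it as a soft representation. For log-concave sources, the trade-off can also be evaluated to within one bit per dimension without finding the optimal reproduction support. The source distribution itself serves for every divergence and slope.

**Theorem 4** *Let $Z$ have a log-concave density $p$, and let $\phi$ be differentiable on the interior of its domain. For every $\beta>0$,*
$$L(\beta)\le-E\log\int e^{-\beta d_\phi(Z,y)}p(y)\,dy\le L(\beta)+m\log2 .$$

*Proof:* The first inequality follows from Lemma 1. For the second, it suffices to consider finite $U$. Let $Z'$ be a conditionally independent copy of $Z$ given $U$, and put $Y=(Z+Z')/2$. Exchangeability and Jensen's inequality give
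$$E\,d_\phi(Z,Y)=E\phi(Z)-E\phi(Y)\le D_\phi(U).$$
As in Cover and Zhang (1994), log-concavity gives $E[-\log p(Y)]\le h(Z)$. Therefore
$$E\,KL(P_{Y|Z}\|P)\le E\,KL(P_{Y|Z,U}\|P)\le h(Z)-h(Z'|U)+m\log2=I(Z;U)+m\log2 .$$
By Gibbs' inequality, the middle expression in the theorem is at most $E\,KL(P_{Y|Z}\|P)+\beta E\,d_\phi(Z,Y)$. Minimize over $U$. ∎

### 4.1. The Deterministic Information Bottleneck

Let a relevance variable $Y$ take $m\ge2$ values. Take $Z=p(\cdot|X)$ and $\phi(z)=\sum_sz_s\log z_s$. For a Markov chain $Y-X-T$, we have $D_\phi(T)=I(X;Y)-I(T;Y)$. Also $I(Z;T)\le I(X;T)$, with equality when $T$ is generated from $Z$. Theorem 2 therefore compares the information bottleneck (Tishby et al., 1999) with its deterministic version (Strouse & Schwab, 2017).

**Corollary 2** *For every joint law of $(X,Y)$ and every $\beta>0$,*
$$\inf_q\{H(q(X))-\beta I(q(X);Y)\}\le\inf_T\{I(X;T)-\beta I(T;Y)\}+\log m+4 .$$
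*For some joint law and some $\beta$, the two infima differ by at least $\log m-C$, with $C$ absolute.*

The second statement is Theorem 2(b) applied inside the simplex, which has dimension $m-1$.

## 5. Related Work

For squared error, Ziv (1985) and Zamir and Feder (1992) proved rate-independent bounds that are linear in $m$. Their dithered quantizers do not depend on the source, whereas ours do. In the high-resolution limit for a fixed regular density, the bounds of Zador (1982) give a gap of $\frac12\log m+O(1)$. Theorem 1 shows that log-concave sources never do worse, at any resolution and under any Bregman divergence. Theorem 2 shows that general sources can be twice as costly. Boutoille and Pagès (2026) extend the fixed-rate form of Zador's asymptotic theorem to Bregman divergences.

The closest general result is the $\log(R+1)+O(1)$ bound of Li and El Gamal (2018), which follows earlier work of Posner and Rodemich (1971) and Harsha et al. (2010). It already gives $\log m+O(1)$ when $R=O(m)$, and it can be smaller than our bounds at low rates. The principle that overhead is governed by fluctuations of the information density appears, for memoryless channels, in Sriramu and Wagner (2024). A $\frac12\log n$ redundancy at block length $n$ is classical for memoryless sources (Zhang et al., 1997). Our contribution is to bound these fluctuations sharply without independence assumptions or bounds on the rate.

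Concentration of information for log-concave densities originates with Bobkov and Madiman (2011). The weighted squared error in Theorem 1(b) is the distortion side information model of Martinian et al. (2008). Kearns et al. (1997) compared hard and soft clustering in information theoretic terms.

Marsiglietti and Kostina (2018) bounded the gap to the Shannon lower bound for log-concave sources under difference distortions. Exact solutions exist for special matched pairs, such as gamma sources with Itakura-Saito distortion (see Xu et al., 2026). Theorem 3 gives up exactness in order to cover all log-concave families at once.

## 6. Discussion

Under the hypotheses of Theorem 1(a) or 2(a), the mixture problem describes the compression of a single data point up to a term that is logarithmic and independent of the rate. Some hypothesis is necessary from dimension two on.

Three limitations remain. The additive constants have not been optimized. Theorem 2(a) leaves the number of components free, unlike Corollary 1(a), and we do not know whether it holds for a prescribed number. Finally, Theorem 3 answers the closed-form question only up to $O(m)$, and it does not cover discrete families such as the Poisson.
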